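# Extreme value inference for pooled and contaminated heavy-tailed data: A capacity theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately extreme quantiles and Expected Shortfall can be estimated from an unlabeled sample that pools heavy-tailed populations and contains outliers. The clean observations are assumed independent. Their average tail is assumed to be a mixture of Pareto tails, up to a polynomially smaller remainder, with enough weight near the heaviest component. A polynomially small fraction of them may be replaced arbitrarily. For tail probabilities $n^{-c}$, $c\ge1$, and every closed set of relative tail indices, we obtain the exact minimax exponent (for Expected Shortfall, when the extreme value index is below 1). It equals the exponent for a single population if and only if the part of the set not hidden by the remainder has logarithmic capacity zero. When only the number of populations is restricted, the single-population exponent is attainable if and only if that number is $o(\log n)$. One estimator attains all these exponents, given a bound on the number of outliers and one constant of the model. Given also the order of the remainder, one confidence interval has finite-sample coverage and the optimal length exponent for every set of tail indices. Subpolynomial factors in the rates are not determined.

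**MSC 2020 subject classifications:** 62G32, 62C20, 31A15

**Keywords:** Contamination, Expected Shortfall, Extreme quantile, Heterogeneity, Logarithmic capacity, Minimax rate

## 1 Background and main contributions

### 1.1 Stable extrapolation of Pareto mixtures

Let $Y_1,\dots,Y_n$ be random variables such that $\mathbb P(Y_i>x)$ is close to $C_ix^{-1/\gamma_i}$, and put $\gamma=\max_i\gamma_i$. At $x=e^{\gamma t}$, their average survival function is close to the Laplace transform
$$S_\nu(t)=\int e^{-at}\,\nu(\mathrm da),\qquad\text{where }\nu=\frac1n\sum_{i=1}^nC_i\,\delta_{\gamma/\gamma_i}.$$
Our question is how the support of $\nu$ affects extrapolation beyond the range of the data.

Fix $K\ge5$ and $\rho<0$, and write $b=1-\rho$. Let $\mathcal F_\rho$ be the class of survival functions $\overline F$ for which there are $\gamma\in[1/K,K]$ and a positive measure $\nu$ on $[1,\infty)$ such that, for all $t\ge0$,
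$$\frac{1}{K(1+t)^{K}}\le e^tS_\nu(t)\le K\qquad\text{and}\qquad|\overline F(e^{\gamma t})-S_\nu(t)|\le Ke^{-bt}.\tag{1}$$
Then $\gamma$ is the extreme value index of $F$. An *index set* is a closed set $E\subset[1,\infty)$ containing 1. We write $\mathcal F_\rho(E)$ for the subclass in which $\nu$ can be taken to be carried by $E$. We write $\mathcal F_\rho[D]$ for the subclass in which $\nu$ can be taken to be carried by at most $D$ points, located anywhere. Thus $\mathcal F_\rho(\{1\})$ is a Hall class with second-order parameter $\rho$.

A sample with $n^{1-\kappa}$ outliers, $0<\kappa\le1$, determines $\overline F$ up to an error of about $(\overline F/n)^{1/2}+n^{-\kappa}$. These two errors and the remainder in (1) are encoded in one convex function. Set
$$c_0=\min\left(\frac1{2b-1},\frac\kappa b\right)<1.$$
Define $g(\sigma)=c_0(b-\sigma)$ on $[1/2,b]$, and let $g$ be affine on $[0,1/2]$ with $g(0)=\kappa$. This is the largest convex function on $[0,b]$ with $g(0)\le\kappa$, $g(1/2)\le1/2$ and $g(b)\le0$. It is affine on all of $[0,b]$ when $g(1/2)<1/2$.

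Let $\Sigma=\{s\in\mathbb C:0<\operatorname{Re}s<b\}$. A Borel set is *polar* if it has logarithmic capacity zero. For a closed set $E\subset[1,\infty)$, call a subharmonic function $u$ on $\Sigma$ *admissible* if

- $u(s)\le g(\operatorname{Re}s)$ on $\Sigma$, and
- $u\le0$ on $E\cap\Sigma$, outside a polar set.

There is a largest admissible function (Lemma A.1), which we denote by $v_E$. Our first main result is deterministic.

**Theorem 1.1** (Stability theorem for Pareto mixtures). *Fix an index set $E$, numbers $\kappa\in(0,1]$, $\sigma\in(1/2,1)$, $\bar c>1$, $\varepsilon>0$, and a sequence $A_n=n^{o(1)}$. The following holds for all large $n$. If $\overline F\in\mathcal F_\rho(E)$ has extreme value index $\gamma$, and $\overline G\in\mathcal F_\rho$ satisfies*
$$|\overline F-\overline G|\le A_n\left((\overline F/n)^{1/2}+n^{-\kappa}\right)\quad\text{on }[1,\infty),\tag{2}$$
*then*
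$$|\overline F(n^{\gamma c})-\overline G(n^{\gamma c})|\le n^{-c\sigma-v_E(\sigma)+\varepsilon}\qquad\text{for all }c\in[c_0,\bar c].$$
*If $D_n=o(\log n)$, the same statement holds with $\mathcal F_\rho[D_n]$ in place of $\mathcal F_\rho(E)$ and $g$ in place of $v_E$.*

Nothing is assumed about the support of the mixing measure of $\overline G$. Because that measure is positive, (2) forces it to concentrate near $E$. A statistician can therefore fit over all Pareto mixtures and obtain the same exponent as if $E$ were known.

### 1.2 Inference for pooled and contaminated data

Einmahl and He [2023] and Daouia et al. [2026] established the asymptotic normality of the Hill and Weissman estimators for independent heterogeneous data. The second paper also treats Expected Shortfall. It studies three models in which tail indices differ across observations, and the classical estimators deteriorate in each:

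- contamination creates bias;
- under pooling, the rate is limited by the gap between the two largest extreme value indices;
- when a continuous covariate is ignored, the rate is logarithmic.

This leaves open which losses are due to the estimators and which are due to the data.

We answer this question at the level of polynomial exponents, in a model that contains Hall-type versions of all three situations. The minimax exponent is a Legendre transform of $v_E$ (Theorems 2.1 and 2.2). It is attained without knowledge of $E$, both by a point estimator and by a confidence interval (Corollary 2.1). Two sharp criteria then decide whether heterogeneity lowers the exponent, one in terms of capacity and one in terms of the number of populations (Theorem 2.3).

For one uncontaminated population, the exponent $|\rho|/(1+2|\rho|)$ goes back to Hall and Welsh [1984]. See Novak [2014] for lower bounds covering quantiles, and Carpentier and Kim [2015] and Boucheron and Thomas [2015] for adaptation to $\rho$. Applied to a mixture, these results involve the second-order parameter of the mixture itself, which can be 0 even when every component is exactly Pareto. Bhattacharya et al. [2019] handle outliers in a single population by trimming. Rebafka and Roueff [2010] estimate the mixing density of an exponential mixture, which is a different target from ours.

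The closest analytic work is Brown and Grabovsky [2024], on extrapolating completely monotone functions from a fixed interval under $L^2$ error. They find the worst-case power law, and they solve the local problem at a single exponential. These are analogues of the two extreme cases of our theory. We treat every support in between, with a growing observation window and errors that vary across it.

Several ideas in the proofs are borrowed.

- Fitting within a distance of the empirical distribution goes back to Wolfowitz [1957].
- The link between minimax rates and moduli of continuity is due to Donoho and Liu [1991]. Polyanskiy and Wu [2019] evaluate such moduli by complex analysis in other mixture problems.
- Testing a positive measure against a square is classical in moment theory [Karlin and Studden, 1966]. Positivity is exploited statistically by Donoho et al. [1992] and Wu and Yang [2020].
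- Discretizing a potential into equal masses is standard in approximation theory [Totik, 1994].
- Absorbing a total variation discrepancy into the contamination is the argument of Chen et al. [2018].

Section 2 states the statistical results, and Section 3 applies them to the three models. The proofs are in Appendices A to C. The paper is theoretical and contains no numerical study.

## 2 Extreme value inference with unobserved tail indices

### 2.1 Model and assumptions

We observe $X_1,\dots,X_n$, a corrupted version of $Y_1,\dots,Y_n$. All distributions may depend on $n$. We use three conditions.

$\mathcal H(\rho)$ The $Y_i$ are independent, and $\overline F_n(x)=n^{-1}\sum_{i=1}^n\mathbb P(Y_i>x)$ belongs to $\mathcal F_\rho$.

$\mathcal O(\kappa)$ One has $X_i\ne Y_i$ for at most $N$ indices $i$. Here $N=N(n)$ is a given sequence of integers with $N+1=n^{1-\kappa+o(1)}$ and $\kappa\in(0,1]$.

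$\mathcal L(c)$ The level $\tau_n$ satisfies $1-\tau_n=n^{-c+o(1)}$, with $c\ge1$.

The positions and values of the outliers may depend on the whole sample. Uncontaminated data correspond to $N=0$ and $\kappa=1$.

For a distribution function $G$, write $q_G$ for its quantile function and $\mathrm{ES}_G(\tau)=(1-\tau)^{-1}\int_\tau^1q_G$. The targets are $q(\tau_n)=q_{F_n}(\tau_n)$ and $\mathrm{ES}(\tau_n)=\mathrm{ES}_{F_n}(\tau_n)$.

**Remark 2.1** (On condition $\mathcal H(\rho)$). Only the average distribution is constrained. The lower bound on $S_\nu$ in (1) holds, for a suitable $K$, when $\nu([1,1+h])$ is at least a constant times a fixed power of $h\in(0,1]$. It rules out a polynomially rare subpopulation with a distinctly heavier tail. Such a subpopulation counts as contamination and is covered by $\mathcal O(\kappa)$.

Let $\widehat{\overline F}_n$ be the empirical survival function of the $X_i$, and put $\epsilon_n=(1+\sqrt{2\log n})/\sqrt n$. Define $\mathcal C_n(\rho)$ as the set of $\overline G\in\mathcal F_\rho$ such that
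$$\left(\widehat{\overline F}_n-\frac Nn\right)_+^{1/2}-\epsilon_n\ \le\ \overline G^{\,1/2}\ \le\ \left(\widehat{\overline F}_n+\frac Nn\right)^{1/2}+\epsilon_n\qquad\text{on }[1,\infty).\tag{3}$$
This set does not involve $E$. For each fixed $\gamma$, conditions (1) and (3) are linear constraints on $(\overline G,\nu)$.

### 2.2 Minimax rates for extreme quantiles and Expected Shortfall

For $c\ge1$ and $\theta\in[1/2,1)$, define
$$r_E(c,\theta)=\sup_{\theta<\sigma<1}\{v_E(\sigma)-c(1-\sigma)\},\qquad r_E(c)=r_E(c,1/2).\tag{4}$$

**Theorem 2.1** (Upper bounds). *Assume $\mathcal H(\rho)$, $\mathcal O(\kappa)$ and $\mathcal L(c)$. There is an event of probability at least $1-4/n$ on which $\overline F_n\in\mathcal C_n(\rho)$.*

*Fix an index set $E$, $\theta\in[1/2,1)$ and $\varepsilon>0$. There is $n_0$, not depending on the law of the data, such that the following holds on this event whenever $n\ge n_0$ and $\overline F_n\in\mathcal F_\rho(E)$.*

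*(i) Every $\overline G\in\mathcal C_n(\rho)$ satisfies*
$$\left|\frac{q_G(\tau_n)}{q(\tau_n)}-1\right|\le n^{-r_E(c)+\varepsilon}.$$

*(ii) If moreover $\gamma\le\theta$, every $\overline G\in\mathcal C_n(\rho)$ satisfies*
$$\left|\frac{\mathrm{ES}_G(\tau_n)}{\mathrm{ES}(\tau_n)}-1\right|\le n^{-r_E(c,\theta)+\varepsilon}.$$

These exponents cannot be improved, even when $E$, $\rho$ and $\gamma$ are known.

**Theorem 2.2** (Lower bounds). *Fix an index set $E$, $\gamma\in[1/K,K]$ and $\varepsilon>0$, and assume $\mathcal L(c)$. Let $\mathcal P_n$ be the set of laws satisfying $\mathcal H(\rho)$ and $\mathcal O(\kappa)$ for which $\overline F_n\in\mathcal F_\rho(E)$ has extreme value index $\gamma$. Then, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\widehat q}\ \sup_{\mathbb P\in\mathcal P_n}\mathbb P\left(\left|\frac{\widehat q}{q(\tau_n)}-1\right|>n^{-r_E(c)-\varepsilon}\right)\ge\frac12.$$
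*If $\gamma<1$, the same holds for $\mathrm{ES}(\tau_n)$, with $r_E(c,\max(\gamma,1/2))$ in place of $r_E(c)$.*

The sets $\mathcal C_n(\rho)$ shrink as $\rho$ decreases. Let $\widehat\rho$ be the smallest $\rho'\in[-\log n,0)$ for which $\mathcal C_n(\rho')$ is nonempty, and let $F_n^\star$ be any distribution whose survival function is in $\mathcal C_n(\widehat\rho)$. If all these sets are empty, define $F_n^\star$ arbitrarily.

**Corollary 2.1** (Adaptive estimation and confidence intervals). *Assume $\mathcal H(\rho)$, $\mathcal O(\kappa)$ and $\mathcal L(c)$.*

*(i) The estimator $F_n^\star$ uses only the data, $K$ and $N$. For every $\rho$, $E$, $c$ and $\theta$, it satisfies the bounds of Theorem 2.1, under the conditions stated there, with probability at least $1-4/n$ for large $n$.*

*(ii) The smallest closed interval containing $\{q_G(\tau_n):\overline G\in\mathcal C_n(\rho)\}$ covers $q(\tau_n)$ with probability at least $1-4/n$. On the same event, for every index set $E$, its relative length is at most $n^{-r_E(c)+o(1)}$ uniformly over $\overline F_n\in\mathcal F_\rho(E)$. The analogous statement holds for Expected Shortfall when $\gamma\le\theta$, with exponent $r_E(c,\theta)$.*

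By Theorem 2.2, an interval required to have such coverage only on $\mathcal F_\rho(E)$ cannot be polynomially shorter.

**Remark 2.2** (On serial dependence). The upper bounds use independence only to prove that the band (3) contains $\overline F_n$. They remain true under any dependence structure on the event that the band, with $\epsilon_n$ replaced by a sequence $n^{-1/2+o(1)}$, contains $\overline F_n$.

### 2.3 When heterogeneity leaves the exponent unchanged

The exponent for a single population is
$$r_0=g(1)=\min\left(\frac{|\rho|}{1+2|\rho|},\ \frac{\kappa|\rho|}{1+|\rho|}\right).$$

**Theorem 2.3** (Capacity criterion and number of populations). *Let $c\ge1$ and $\theta\in[1/2,1)$.*

*(i) For every index set $E$, one has $0<r_E(c,\theta)\le r_0$. Moreover $r_E(c,\theta)=r_0$ if and only if $E\cap(1,1-\rho)$ has logarithmic capacity zero.*

*(ii) If $D_n=o(\log n)$, Theorem 2.1 and Corollary 2.1 hold with $\mathcal F_\rho[D_n]$ in place of $\mathcal F_\rho(E)$, and with exponent $r_0$.*

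*(iii) If $\limsup D_n/\log n>0$, then along a subsequence the lower bounds of Theorem 2.2 hold with $\mathcal F_\rho[D_n]$ in place of $\mathcal F_\rho(E)$, and with exponents strictly below $r_0$.*

Thus a countable index set never lowers the exponent. An interval in $(1,1-\rho)$ always does, however short it is. So does a copy of the middle-thirds Cantor set, although it has Lebesgue measure zero.

**Remark 2.3** (On the extreme value index). Suppose that $E\cap(1,1+d)=\emptyset$, with $0<d\le|\rho|$. By (1), $\nu(\{1\})$ is bounded away from zero and
$$\log q(1-n^{-c})=\gamma\big(c\log n+\log\nu(\{1\})\big)+O(n^{-cd}).$$
Take $c\ge\max(1,1/d)$. Since $r_E\ge v_E(1)$, the statistic
$$\frac{\log q_{F_n^\star}(1-n^{-c-1})-\log q_{F_n^\star}(1-n^{-c})}{\log n}$$
estimates $\gamma$ with error at most $n^{-v_E(1)+o(1)}$ on the event of Theorem 2.1. For finite $E$ this is $n^{-r_0+o(1)}$. We do not prove a lower bound for this target.

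## 3 Examples of models covered by the theory

We return to models (M1), (M2) and (M4) of Daouia et al. [2026]. In each case $K$ is taken large enough.

### 3.1 Contaminated samples

Let the $Y_i$ be i.i.d. with survival function $Cx^{-1/\gamma}(1+O(x^{\rho/\gamma}))$, so that $E=\{1\}$. Up to subpolynomial factors, the minimax relative error for extreme quantiles, and for Expected Shortfall when $\gamma<1$, is
$$n^{-|\rho|/(1+2|\rho|)}+(N/n)^{|\rho|/(1+|\rho|)}.$$
Up to $n^{|\rho|/(1+2|\rho|)}$ arbitrary outliers therefore leave the exponent unchanged, and polynomially more lower it. In contrast with Theorem 3.1 of Daouia et al. [2026], no condition is placed on the contaminating distribution. When its tail is restricted, as it is there, more outliers can be tolerated.

### 3.2 Pooled samples

Suppose that population $j$ has survival function $C_jx^{-1/\gamma_j}+O(x^{-b/\gamma})$, uniformly in $j$, where the $C_j\ge0$ are bounded and $\gamma=\gamma_0=\max_j\gamma_j$. Assume that $C_0$ and the share of population 0 are bounded away from zero. With $o(\log n)$ populations, $F_n^\star$ attains the exponent $r_0$. This requires no labels, no knowledge of the number of populations, and no separation between the $\gamma_j$.

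For comparison, take two uncontaminated populations of comparable sizes, with $C_1>0$ and $a=\gamma_0/\gamma_1>1$. The bias condition in Theorem 3.2 of Daouia et al. [2026] limits the rate obtained there to $n^{-(a-1)/(2a-1)}$. For $a=1.1$ and $\rho=-1$, this is $n^{-1/12}$, whereas Theorem 2.3 gives $n^{-1/3+o(1)}$.

### 3.3 An ignored covariate

Let $Y_i=\phi(Z_i)^{\gamma(i/n)}$, where the $Z_i$ are i.i.d. unit Pareto, $\phi$ is positive, and $\gamma(\cdot)$ is positive, decreasing and continuously differentiable on $[0,1]$. Assume that $\mathbb P(\phi(Z_1)>y)=Cy^{-1}+O(y^{-b})$ with $C>0$.

Put $a_i=\gamma(1/n)/\gamma(i/n)$ and $\nu=Cn^{-1}\sum_i\delta_{a_i}$. Since $a_i-1=O((i-1)/n)$, the function $e^tS_\nu(t)$ is at least a constant times $1/(1+t)$. Hence $\overline F_n\in\mathcal F_\rho(E)$ with $E=[1,\gamma(0)/\gamma(1)]$, and extreme quantiles are estimable at a polynomial rate for every $c\ge1$. So is Expected Shortfall if $\gamma(0)<1$.

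The limit of $\overline F_n$ also belongs to $\mathcal F_\rho(E)$, and by monotonicity of $\gamma(\cdot)$ it is within $1/n$ of $\overline F_n$ on $[1,\infty)$. By Lemma B.2, the same rates hold for its quantiles and Expected Shortfall. Under our condition on $\phi$, the logarithmic rate noted by Daouia et al. [2026] for these targets is therefore a limitation of Weissman extrapolation. Our lower bound concerns the whole class $\mathcal F_\rho(E)$, and we do not claim it for this particular submodel.

The least favorable index sets give closed forms.

**Proposition 3.1** (Widely spread tail indices). *Suppose that $E\supset[1,b]$, and let $1/2\le\sigma\le1$.*

*(i) If $\kappa=1$, then*
$$v_E(\sigma)=\frac1\pi\arccos\frac{\sin\big(\pi(2\sigma-1)/(4b-2)\big)}{\sin\big(\pi/(4b-2)\big)}.$$

*(ii) If $\kappa\le b/(2b-1)$, then*
$$v_E(\sigma)=\frac{2\kappa}\pi\arccos\frac{\sin(\pi\sigma/(2b))}{\sin(\pi/(2b))}.$$

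For $\rho=-1$, no outliers and $\tau_n=1-1/n$, the exponent thus ranges from $1/3$, for polar index sets, down to about $0.098$, for $E\supset[1,2]$.

## Appendix A: Auxiliary results and proof of Theorem 1.1

Throughout, $L=\log n$, and $g(s)$ stands for $g(\operatorname{Re}s)$. The function $g$ is 1-Lipschitz, with values in $[0,1]$. The letter $C$ denotes constants that do not depend on $n$.

Besides the maximum principle and the Riesz decomposition, we use four standard facts. The first three can be found in Ransford [1995]. The last is the one-variable case of Theorem 4.4.2 in Hörmander [1990].

- **Upper envelopes.** The upper semicontinuous regularization of the supremum of a family of subharmonic functions, uniformly bounded above, is subharmonic. Outside a polar set, it equals the supremum of a countable subfamily.
- **Gluing.** Let $v$ be subharmonic on $\Sigma$, and $u$ subharmonic on an open subset $V$, with $\limsup_{s\to\zeta}u(s)\le v(\zeta)$ for $\zeta\in\Sigma\cap\partial V$. Then the function equal to $\max(u,v)$ on $V$ and to $v$ elsewhere is subharmonic.
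- **Evans' theorem.** A nonempty compact polar set carries a probability measure $m$ such that $\int\log|s-a|\,m(\mathrm da)=-\infty$ at every point $s$ of the set.
- **Hörmander's theorem.** If $\varphi$ is subharmonic on an open set of $\mathbb C$ and $\int|\psi|^2e^{-\varphi}<\infty$, then $\bar\partial h=\psi$ has a solution with $\int|h|^2e^{-\varphi}(1+|s|^2)^{-2}\le\int|\psi|^2e^{-\varphi}$.

For $\alpha\in\{0,1/2\}$, put $\phi_\alpha=\pi/(2(b-\alpha))$ and
$$\omega_\alpha(s)=\frac2\pi\operatorname{Re}\arccos\frac{\sin(\phi_\alpha(s-\alpha))}{\sin(\phi_\alpha(1-\alpha))}.$$
The quotient maps $\{\alpha<\operatorname{Re}s<b\}\setminus[1,b)$ conformally onto the right half-plane minus $[1,\infty)$. So $\omega_\alpha$ is bounded and harmonic on this slit strip. Its boundary values are 1 on the left side, and 0 on the slit and on the right side.

**Lemma A.1.** *For every closed $E\subset[1,\infty)$, there is a largest admissible function $v=v_E$. It has the following properties.*

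*(i) There is $A$ such that $\max(0,g-\varpi)\le v\le g$, where $\varpi(\sigma+iy)=A\sin(\pi\sigma/b)e^{-\pi|y|/b}$. Also $v\ge bc_0\omega_0$.*

*(ii) The function $y\mapsto v(\sigma+iy)$ is even, and nondecreasing on $[0,\infty)$.*

*(iii) The set $Z=\{s:\operatorname{Re}s=1/2,\ v(s)=1/2\}$ equals $\{1/2+iy:|y|\ge y_1\}$ for some $y_1\in[0,\infty]$, and $v$ is harmonic on $\Sigma\setminus(E\cup Z)$.*

*(iv) For every $y$, the function $\sigma\mapsto v(\sigma+iy)$ is continuous on $(0,1]$.*

*Proof.* The regularized supremum of all admissible functions is admissible, because $g$ is continuous and countable unions of polar sets are polar.

(i) The zero function is admissible. The function $\varpi$ is the minimum of two harmonic functions, so $g-\varpi$ is subharmonic, and it is nonpositive on $[1,b)$ if $A$ is large. The function $bc_0\omega_0$ is subharmonic on $\Sigma$ and vanishes on $[1,b)$. By the maximum principle it is at most $c_0(b-\operatorname{Re}s)\le g(s)$.

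(ii) Evenness follows from maximality. Given $y_0>0$, let $s^*$ be the reflection of $s$ in the line $\operatorname{Im}s=y_0$. Replace $v(s)$ by $\max(v(s),v(s^*))$ above this line. By gluing, the result is admissible. Hence $v(s^*)\le v(s)$ above the line, which gives monotonicity.

(iii) The form of $Z$ follows from (ii), upper semicontinuity and $g(1/2)\le1/2$. Take a closed disc in $\Sigma\setminus E$. The Poisson modification of $v$ on this disc is admissible, and so equals $v$, in two cases: if $g$ is affine on the disc, or if $\max v<\min g$ on it. Every point outside $E\cup Z$ is the center of such a disc.

(iv) Only the line $\operatorname{Re}s=1/2$ and the point 1 need attention. Locally, $v$ is a harmonic function plus the logarithmic potential of a measure carried by that line, or by $[1,\infty)$, respectively. Along the approaches in question, the distance to each point of the carrier decreases. Monotone convergence applies. ∎

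**Lemma A.2.** *Let $u$ be a bounded, Lipschitz, subharmonic function on $\Sigma'=\{\delta<\operatorname{Re}s<b-\delta\}$. Let $\psi$ be smooth, supported in a fixed compact subset of $\Sigma'$, with $|\psi|\le Mn^u$. For large $n$, there is a smooth $w$ on $\Sigma'$ with $\bar\partial w=\psi$ and*
$$|w(s)|\le CLM\,n^{u(s)}|s+1|^{-2}\qquad\text{for }2\delta\le\operatorname{Re}s\le b-2\delta.$$

*Proof.* Apply Hörmander's theorem with $\varphi=2Lu$ to solve $\bar\partial h=(s+1)^4\psi$. The solution is smooth, and $\int|h|^2n^{-2u}(1+|s|^2)^{-2}\le CM^2$. On the disc $B$ with center $s$ and radius $1/L$, the weight $n^u$ varies by a bounded factor. The Cauchy–Pompeiu formula, averaged over radii, gives
$$|h(s)|\le CL\|h\|_{L^2(B)}+C\sup_B|\bar\partial h|\le CLMn^{u(s)}|s+1|^2.$$
Take $w=h/(s+1)^4$. ∎

**Proof of Theorem 1.1.** Write $v=v_E$. Fix $\delta>0$ with $\sigma<1-\delta$ and $4\delta<\min(1,b-1)$. The constants in exponents $O(\delta)$ depend only on $b$ and $\bar c$, while $C$ may depend on $\delta$. All statements hold for large $n$, uniformly in $\overline F$, $\overline G$ and $c$.

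*Step 1: Reduction to two measures on an interval.* Let $\gamma'$ be the extreme value index of $G$, and take $t=\kappa L/2$. By (1),
$$\overline F(e^{\gamma t})=n^{-\kappa/2+o(1)},\qquad\overline G(e^{\gamma t})=n^{-\kappa\gamma/(2\gamma')+o(1)}.$$
By (2), the ratio of these quantities tends to 1. Hence $\gamma/\gamma'\to1$.

Let $I=[1-\delta,b-4\delta]$. Let $\nu_1$ be the restriction to $I$ of the mixing measure of $\overline F$. Let $\nu_2$ be the restriction to $I$ of the image of the mixing measure of $\overline G$ under $a\mapsto a\gamma/\gamma'$. Both have mass at most $K$. With $H=S_{\nu_1}-S_{\nu_2}$, condition (1) gives
$$|\overline F(e^{\gamma t})-\overline G(e^{\gamma t})-H(t)|\le4Ke^{-(b-4\delta)t},\qquad t\ge0.\tag{A.1}$$
For $c\ge c_0$ we have $cb\ge c\sigma+g(\sigma)\ge c\sigma+v(\sigma)$. It therefore suffices to prove
$$|H(cL)|\le n^{-c\sigma-v(\sigma)+O(\delta)}.\tag{A.2}$$

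*Step 2: Test functions.* Let $f$ be holomorphic on $\Sigma'$, and $O(|s|^{-2})$ on $2\delta\le\operatorname{Re}s\le b-2\delta$. Suppose that $|f(s)|\le Mn^{g(s)}|s+1|^{-2}$ on the three lines $\operatorname{Re}s\in\{2\delta,\,1/2,\,b-2\delta\}$. We claim that
$$\left|\int f\,\mathrm d(\nu_1-\nu_2)\right|\le Mn^{O(\delta)}.\tag{A.3}$$

Put $k(t)=(2\pi i)^{-1}\int e^{st}f(s)\,\mathrm ds$, along any vertical line of that closed strip. Then $|k(t)|\le CMn^{g(\sigma')}e^{\sigma't}$ for each of the three abscissas $\sigma'$. Fourier inversion gives $f(a)=\int_{\mathbb R}e^{-at}k(t)\,\mathrm dt$ on $I$. So the integral in (A.3) equals $\int_{\mathbb R}kH$. We split it into three ranges.

- For $t=zL\in[0,L]$, (2) and (A.1) give
$$|H(t)|\le n^{O(\delta)}\big(n^{-\kappa}+n^{-(1+z)/2}+n^{-bz}\big).$$
The three bounds on $k$ give $|k(t)|\le Mn^{O(\delta)}\min(n^\kappa,n^{(1+z)/2},n^{bz})$. Thus $|kH|\le Mn^{O(\delta)}$.
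- For $t>L$, use $|H(t)|\le2Ke^{-(1-\delta)t}$ and $|k(t)|\le CMn^{1/2}e^{t/2}$.
- For $t<0$, use $|H(t)|\le2Ke^{-(b-4\delta)t}$ and $|k(t)|\le CMn^{2\delta}e^{(b-2\delta)t}$.

Each range contributes at most $Mn^{O(\delta)}$, which proves (A.3).

*Step 3: A contour and a weight.* By Lemma A.1(i), choose $y_0>0$ such that $v\ge g-\delta$ when $|\operatorname{Im}s|=y_0$. Let $\Gamma$ be the boundary of the rectangle $[\sigma,b-3\delta]\times[-y_0,y_0]$, whose interior contains $I$. Then
$$c\operatorname{Re}s+v(s)\ge c\sigma+v(\sigma)-3\delta\qquad\text{on }\Gamma.\tag{A.4}$$
On the left side this follows from Lemma A.1(ii). On the other three sides, $v\ge g-3\delta$, and $c\operatorname{Re}s+g(s)\ge c\sigma+g(\sigma)$ because $c\ge c_0$.

The set $\{a\in E\cap I:v(a)\ge\delta\}$ is compact and polar. Let $m$ be an Evans measure for it, with $m=0$ if it is empty, and put
$$h(s)=\int\log\left|\frac{s-a}{s+a}\right|m(\mathrm da).$$
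This function is subharmonic and nonpositive on $\Sigma$, and bounded on $\Gamma$. Choose $\eta>0$ with $\eta h\ge-\delta$ on $\Gamma$. The bounded subharmonic function $\max(v+\eta h,0)$ is less than $\delta$ on $E\cap I$, hence on a neighborhood of that set.

Convolve it with a smooth radial probability density of small enough radius. The result $u$ is bounded, Lipschitz and subharmonic on $\Sigma'$, is invariant under conjugation, and satisfies
$$u\le g+\delta\ \text{ on }\Sigma',\qquad u\le\delta\ \text{ on }E\cap I,\qquad u\ge v-\delta\ \text{ on }\Gamma.\tag{A.5}$$

*Step 4: Positivity.* We show that
$$\int n^u\,\mathrm d(\nu_1+\nu_2)\le n^{O(\delta)}.\tag{A.6}$$
For $\nu_1$, this follows from (A.5). For $\nu_2$, fix $a\in I$. Take a smooth cutoff $\chi_a$ with values in $[0,1]$, equal to 1 for $|s-a|\le1/(2L)$ and to 0 for $|s-a|\ge1/L$, with $|\bar\partial\chi_a|\le CL$. Apply Lemma A.2, with weight $u/2$, to solve
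$$\bar\partial w_a=n^{u(a)/2}\,\frac{\bar\partial\chi_a}{s-a},\qquad|w_a|\le CL^3n^{u/2}|s+1|^{-2}.$$
The function $\Phi_a=n^{u(a)/2}\chi_a-(s-a)w_a$ is holomorphic, and $|\Phi_a|\ge n^{u(a)/2}/2$ within distance $L^{-4}$ of $a$.

Set $f_a(s)=\Phi_a(s)\overline{\Phi_a(\bar s)}$. It is holomorphic, nonnegative on the real axis, and bounded by $CL^6n^u|s+1|^{-2}$. So $\int f_a\,\mathrm d\nu_1\le n^{O(\delta)}$, and (A.3) gives $\int f_a\,\mathrm d\nu_2\le n^{O(\delta)}$. Since $f_a$ and $\nu_2$ are nonnegative,
$$n^{u(a)}\,\nu_2([a-L^{-4},a+L^{-4}])\le n^{O(\delta)}.$$
Covering $I$ by $O(L^4)$ such intervals proves (A.6).

*Step 5: Approximation of $a\mapsto n^{-ca}$.* Fix a smooth $\chi$, supported in the rectangle and equal to 1 near $I$. By (A.4), (A.5) and the continuity of $u$, we can take $\bar\partial\chi$ to be supported so close to $\Gamma$ that
$$|n^{-cs}\bar\partial\chi|\le Mn^u,\qquad M=n^{-c\sigma-v(\sigma)+O(\delta)}.$$
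Let $w$ be the solution of $\bar\partial w=n^{-cs}\bar\partial\chi$ given by Lemma A.2. Then $f=\chi n^{-cs}-w$ is holomorphic, and $f=-w$ on the three lines of Step 2. On $I$ we have $n^{-ca}=f(a)+w(a)$. By (A.3) and (A.6),
$$|H(cL)|\le\left|\int f\,\mathrm d(\nu_1-\nu_2)\right|+\int|w|\,\mathrm d(\nu_1+\nu_2)\le Mn^{O(\delta)}.\tag{A.7}$$
This is (A.2). Taking $\delta$ small proves the first assertion.

*Step 6: The class $\mathcal F_\rho[D_n]$.* Steps 1 and 2 are unchanged, with $v=g$. Let $a_j$ be the atoms of $\nu_1$, and put
$$f_0(s)=\frac{n^{c_0(b-s)}}{(s+1)^2}\prod_j\left(\frac{s-a_j}{s+a_j}\right)^2.$$
Then $|f_0|\le n^g|s+1|^{-2}$, $f_0\ge0$ on $I$, and $\int f_0\,\mathrm d\nu_1=0$. By (A.3), $\int|f_0|\,\mathrm d(\nu_1+\nu_2)\le n^{O(\delta)}$.

Take the cutoff $\chi$ of Step 5 for $E=\{1\}$. The support of $\bar\partial\chi$ is at a positive distance from $I$, and the product has $o(L)$ factors. Hence
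$$|n^{-cs}\bar\partial\chi/f_0|\le M,\qquad M=n^{-c\sigma-g(\sigma)+o(1)}.$$
Let $w$ be $f_0$ times the convolution of $n^{-cs}\bar\partial\chi/f_0$ with $1/(\pi s)$. Then $\bar\partial w=n^{-cs}\bar\partial\chi$ and $|w|\le CM|f_0|$. Inequality (A.7) follows as before. ∎

## Appendix B: Proofs of the results of Section 2

Write $p=1-\tau_n$. We use the formula of Rockafellar and Uryasev [2002],
$$\mathrm{ES}_G(\tau_n)=\min_x\left\{x+\frac1p\int_x^\infty\overline G\right\},\tag{B.1}$$
in which the minimum is attained at $q_G(\tau_n)$.

### B.1 Upper bounds

**Lemma B.1.** *Under $\mathcal H(\rho)$ and $\mathcal O(\kappa)$, $\overline F_n\in\mathcal C_n(\rho)$ with probability at least $1-4/n$. Any two elements of $\mathcal C_n(\rho)$ satisfy (2), with a deterministic $A_n=n^{o(1)}$.*

*Proof.* Let $B$ be a sum of independent Bernoulli variables, with mean $\lambda$. Chernoff's bound and the inequality $z\log(z/\lambda)-z+\lambda\ge(\sqrt z-\sqrt\lambda)^2$ give
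$$\mathbb P\big(|\sqrt B-\sqrt\lambda|>\sqrt{2L}\big)\le2n^{-2}.$$
Apply this to the number of $Y_i$ in each of the half-lines $(q(j/n),\infty)$ and $[q(j/n),\infty)$, $1\le j<n$. Adjoin $\emptyset$ and $\mathbb R$ to this family. Every half-line $(x,\infty)$ lies between two members whose expected counts differ by at most 1.

So, with probability at least $1-4/n$, the square root of the empirical survival function of the $Y_i$ is uniformly within $\epsilon_n$ of $\overline F_n^{1/2}$. That empirical function is within $N/n$ of $\widehat{\overline F}_n$, which gives (3).

Now let $\overline F$ and $\overline G$ satisfy (3). At each $x\ge1$ there are $z,z'\ge0$ with
$$|z-z'|\le2N/n,\qquad|\overline F^{1/2}-\sqrt z|\le\epsilon_n,\qquad|\overline G^{1/2}-\sqrt{z'}|\le\epsilon_n.$$
It follows that $|\overline F-\overline G|\le4\epsilon_n\overline F^{1/2}+5\epsilon_n^2+4N/n$, which implies (2). ∎

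**Lemma B.2.** *Assume $\mathcal L(c)$. Uniformly over pairs $\overline F\in\mathcal F_\rho(E)$, $\overline G\in\mathcal F_\rho$ satisfying (2),*
$$|q_G(\tau_n)/q_F(\tau_n)-1|\le n^{-r_E(c)+o(1)}.$$
*If $\gamma\le\theta$, the same holds for Expected Shortfall, with exponent $r_E(c,\theta)$. For $\overline F\in\mathcal F_\rho[D_n]$ with $D_n=o(\log n)$, both bounds hold with exponent $r_0$.*

*Proof.* We use $0<r_E(c)\le r_0$, which is proved independently in Section B.3. Fix $\varepsilon\in(0,r_E(c))$ and put $\xi=n^{-r_E(c)+\varepsilon}$.

Let $T$ solve $S_\nu(T)=p$. By (1), $T=(c+o(1))L$, and $S_\nu(t)=n^{-c+o(1)}$ for $|t-T|\le1$. Apply Theorem 1.1 with $\sigma$ nearly attaining the supremum in (4). Together with (1) and $r_0\le c|\rho|$, it shows that both $\overline F(e^{\gamma t})$ and $\overline G(e^{\gamma t})$ lie between $(1-\xi)S_\nu(t)$ and $(1+\xi)S_\nu(t)$ for these $t$.

The function $e^tS_\nu(t)$ is nonincreasing. So both survival functions exceed $p$ at $t=T-2\xi$, and both are below $p$ at $t=T+2\xi$. The two quantiles therefore lie in $[e^{\gamma(T-2\xi)},e^{\gamma(T+2\xi)}]$, which proves the first bound.

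By (B.1),
$$|\mathrm{ES}_F(\tau_n)-\mathrm{ES}_G(\tau_n)|\le\frac\gamma p\int_{T-1}^\infty e^{\gamma t}\,|\overline F(e^{\gamma t})-\overline G(e^{\gamma t})|\,\mathrm dt.$$
For $t\le\bar cL$, use Theorem 1.1 with any $\sigma\in(\theta,1)$. As $\sigma>\gamma$, this range contributes at most $e^{\gamma T}n^{c(1-\sigma)-v_E(\sigma)+o(1)}$.

For $t>\bar cL$, (1) and $\gamma/\gamma'\to1$ bound the integrand by $4Ke^{-(1-\theta)t/2}$. This range contributes at most $1/n$ if $\bar c$ is large. Since $\mathrm{ES}_F(\tau_n)\ge e^{\gamma(T-1)}$, the second bound follows.

For $\mathcal F_\rho[D_n]$, replace $v_E$ by $g$. The supremum in (4) is then $r_0$. ∎

**Proofs of Theorem 2.1 and Corollary 2.1.** Theorem 2.1 and Corollary 2.1(ii) follow from Lemmas B.1 and B.2.

For Corollary 2.1(i), we first check that the minimum defining $\widehat\rho$ is attained. Let $\rho_j\downarrow\rho'$, and take $\overline G_j\in\mathcal C_n(\rho_j)$ with parameters $(\gamma_j,\nu_j)$. By Helly's theorem, along a subsequence, $\gamma_j$ converges, $\nu_j$ converges vaguely, and $\overline G_j$ converges on $(1,\infty)$ at the continuity points of a right-continuous limit. Then $S_{\nu_j}(t)$ converges for $t>0$. Inequalities (1) and (3) pass to the limit on a dense set, and hence everywhere by right-continuity. Placing the remaining mass at 1 gives an element of $\mathcal C_n(\rho')$.

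On the event of Theorem 2.1, and once $\log n\ge|\rho|$, we have $\widehat\rho\le\rho$. So the survival function of $F_n^\star$ belongs to $\mathcal C_n(\rho)$, whichever element was chosen. ∎

### B.2 Lower bounds

For a compact set $E'\subset(1,b)$, possibly empty, let $\mu_{E'}$ be the restriction to $E'$ of the Riesz measure of $v_{E'}$, normalized so that $\log|s|$ has Riesz measure $\delta_0$. It has finite mass $|\mu_{E'}|$.

**Proposition B.3.** *The conclusions of Theorem 2.2 hold for $E=\{1\}\cup E'$. They still hold if the mixing measures are required to be carried by at most $|\mu_{E'}|L+3$ points.*

*Proof.* Write $v=v_{E'}=v_E$ and $\mu=\mu_{E'}$. Set $\theta=1/2$ for the quantile and $\theta=\max(\gamma,1/2)$ for Expected Shortfall, and let $r=r_E(c,\theta)$. Fix a small $\varepsilon>0$. We construct two asymptotically indistinguishable laws whose targets differ by a relative amount of at least $n^{-r-O(\varepsilon)}$. The constant in $O(\varepsilon)$ depends only on $b$.

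*Step 1: A meromorphic function of size $n^{-v}$.* Let $\Omega$ be the component of $\Sigma\setminus Z$ containing 1. It is simply connected by Lemma A.1(iii). Put $U(s)=\int\log|s-a|\,\mu(\mathrm da)$. The Riesz decomposition gives $v=U+\operatorname{Re}W$ on $\Omega$, with $W$ holomorphic and real on the real axis. Since $v\ge0$, the measure $\mu$ has no atoms.

If $\mu=0$, put $\lambda=L$ and $P=1$, and omit all terms involving the $a_j$ below. Otherwise put $m=\lceil|\mu|L\rceil$ and $\lambda=m/|\mu|=L+O(1)$. Let $a_0=\min\operatorname{supp}\mu$. For $1\le j\le m$, let $a_j$ be the smallest point with $\mu([a_0,a_j])=j/\lambda$. These are distinct points of $E'$. Set $P(s)=\prod_{j=0}^m(s-a_j)$.

Fix $j$. In each of the $m$ intervals between consecutive nodes, take the endpoint farthest from $a_j$. These endpoints are exactly the $a_i$ with $i\ne j$. Hence
$$\log|P'(a_j)|\ge\lambda U(a_j).\tag{B.2}$$
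Moreover, $|\sum_{j=1}^m\log|s-a_j|-\lambda U(s)|$ is at most the total variation of $a\mapsto\log|s-a|$ on $[a_0,a_m]$.

Define
$$\Psi(s)=\frac{e^{-\lambda W(s)}}{(s+1)^2(1-s)P(s)}.$$
On any subset of $\Omega$ at a positive distance from 1 and from the convex hull of $E'$, we obtain
$$|\Psi(s)|\le Cn^{-v(s)}|s+1|^{-3}.\tag{B.3}$$
Likewise $|\Psi(\sigma)|\asymp n^{-v(\sigma)}$ at each fixed $\sigma\in(1/2,1)$, and the residue at 1 has modulus of exact order $n^{-v(1)}$. By (B.2), the residue at $a_j$ has modulus at most $Ce^{-\lambda v(a_j)}\le C$.

*Step 2: The perturbation.* For $t\in\mathbb R$ and any $\sigma\in(1/2,1)$, define the real function
$$\Delta(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}e^{-st}\Psi(s)\,\mathrm ds.$$
Moving the line to the right, toward $\operatorname{Re}s=b$, gives
$$\Delta(t)=he^{-t}+\sum_jh_je^{-a_jt}+R(t),\qquad|h|,|h_j|\le C,\quad|R(t)|+|R'(t)|\le Ce^{-bt}.\tag{B.4}$$
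We also claim that
$$|\Delta'(t)|\le C\big(n^{-1/2}e^{-t/2}+n^{-\kappa}\big).\tag{B.5}$$

To see this, let $J(\sigma)$ be the integral of $-se^{-st}\Psi(s)/(2\pi i)$ over $\operatorname{Re}s=\sigma$, so that $\Delta'(t)=J(1/2+\eta)$ for small $\eta>0$. If $Z$ is the whole line, let $\eta\downarrow0$. Then (B.3) and Lemma A.1(iv) give (B.5).

Otherwise, $J$ is also defined and constant on $(0,1/2)$. Letting $\sigma\downarrow0$ and using Lemma A.1(i) shows that this constant has modulus at most $Cn^{-\kappa}$. Now let $\eta\downarrow0$ in $J(1/2+\eta)-J(1/2-\eta)$. The contributions from $|\operatorname{Im}s|<y_1$ cancel, by dominated convergence. Those from $|\operatorname{Im}s|\ge y_1$ are at most $Cn^{-1/2}e^{-t/2}$ in the limit, by (B.3) and Lemma A.1(iv). This proves (B.5).

*Step 3: The perturbation is large near $t=cL$.* For the quantile, put $\widetilde\Psi=\Psi$ and $\widetilde\Delta=\Delta$. For Expected Shortfall, put
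$$\widetilde\Psi(s)=\frac{\Psi(s)}{s-\gamma},\qquad\widetilde\Delta(t)=\int_t^\infty e^{\gamma(z-t)}\Delta(z)\,\mathrm dz.$$
In both cases $\widetilde\Delta(t)=(2\pi i)^{-1}\int_{\operatorname{Re}s=\sigma}e^{-st}\widetilde\Psi(s)\,\mathrm ds$ for $\sigma\in(\theta,1)$. By (B.3) and Lemma A.1(ii),
$$\int_{\operatorname{Re}s=\sigma}|e^{-st}\widetilde\Psi(s)|\,|\mathrm ds|\le Ce^{-\sigma t}n^{-v(\sigma)}\tag{B.6}$$
for each fixed $\sigma\in(1/2,b)$ to the left of $E'$ that is not a pole.

Let $\sigma_*$ maximize $v(\sigma)+c\sigma$ on $[\theta,1]$. By the minimum principle and Lemma A.1(i), $v(1)>0$. Hence $r>0$. Also $\sigma_*\ne1/2$, because $v(1/2)+c/2\le c$. In particular $v$ is differentiable at $\sigma_*$. We claim that there is $t_*$ with
$$|t_*-cL|\le\varepsilon L\qquad\text{and}\qquad|\widetilde\Delta(t_*)|\ge(CL)^{-1}e^{-\sigma_*t_*}n^{-v(\sigma_*)}.\tag{B.7}$$
In each of the following cases, $\eta>0$ is fixed and small enough.

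- Suppose $\theta<\sigma_*<1$. Then $v'(\sigma_*)=-c$. By (B.6) at $\sigma_*\pm\eta$, the integral of $e^{\sigma_*t}|\widetilde\Delta(t)|$ over $|t-cL|>\varepsilon L$ is at most
$$Cn^{-v(\sigma_*+\eta)-\eta(c+\varepsilon)}+Cn^{-v(\sigma_*-\eta)+\eta(c-\varepsilon)}=o(n^{-v(\sigma_*)}).$$
Fourier inversion gives $\int_{\mathbb R}e^{\sigma_*t}\widetilde\Delta(t)\,\mathrm dt=\widetilde\Psi(\sigma_*)$, which has exact order $n^{-v(\sigma_*)}$. So (B.7) holds.
- Suppose $\sigma_*=1$. Then $v'(1)\ge-c$. Take $t_*=(c+\varepsilon)L$ and move the line to $1+\eta$. The residue has exact order $e^{-t_*}n^{-v(1)}$. By (B.6), the remaining integral is of smaller order.
- Suppose $\sigma_*=\theta=\gamma>1/2$, which occurs only for Expected Shortfall. Then $v'(\gamma)\le-c$. Take $t_*=(c-\varepsilon)L$ and move the line to $\gamma-\eta$. The residue at $\gamma$ dominates in the same way.

*Step 4: Two distributions.* For $t\ge0$, put
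$$S_0(t)=\frac14e^{-t}+\frac1{4(m+1)}\sum_{j=0}^me^{-a_jt}.$$
Let $T=(c+o(1))L$ solve $S_0(T)=p$, and define
$$\Delta_n(t)=n^{-(2b+1)\varepsilon}\Delta(t+t_*-T),\qquad S_1=S_0+\Delta_n.$$
Since $|t_*-T|\le2\varepsilon L$, the function $\Delta_n$ satisfies (B.4) and (B.5) with $C$ replaced by $Cn^{-\varepsilon}$. In particular,
$$|\Delta_n(t)|+|\Delta_n'(t)|\le CLn^{-\varepsilon}e^{-t},\qquad t\ge0.\tag{B.8}$$
So $S_i(t)\asymp-S_i'(t)\asymp e^{-t}$ for $i=0,1$, uniformly in $n$ and $t\ge0$.

Define $F_i$ by $\overline F_i(e^{\gamma t})=S_i(t)$ for $t\ge0$, with the remaining mass, at least $1/3$, at the point 1. The coefficients of the exponentials in $S_1$ are positive, because $m=O(L)$. Thus $\overline F_0$ and $\overline F_1$ belong to $\mathcal F_\rho(E)$, with mixing measures carried by at most $|\mu|L+3$ points.

*Step 5: The targets are separated.* Let $q_i=q_{F_i}(\tau_n)$ and $\xi=\Delta_n(T)/p$. By (B.8), $\xi\to0$. As $-S_1'/S_1\asymp1$, we get $|q_1/q_0-1|\asymp|\xi|$. In the quantile case, (B.7) gives $|\xi|\ge n^{-r-O(\varepsilon)}$, as required.

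In the Expected Shortfall case, evaluate the function in (B.1) for $F_1$ at $x=q_0$. Its derivative has modulus at most $|\xi|$ between $q_0$ and $q_1$. Therefore
$$\mathrm{ES}_{F_1}(\tau_n)-\mathrm{ES}_{F_0}(\tau_n)=\frac{\gamma q_0}{p}\,n^{-(2b+1)\varepsilon}\widetilde\Delta(t_*)+O(q_0\xi^2).$$
By (B.7), the first term has modulus at least $q_0n^{-r-O(\varepsilon)}$. The bound (B.6) also holds for $\Psi$, and with a nearly optimal $\sigma\in(\theta,1)$ it gives $|\xi|\le n^{-r+O(\varepsilon)}$. Since $r>0$, the second term is negligible for small $\varepsilon$. Finally $\mathrm{ES}_{F_0}(\tau_n)\asymp q_0$, since $\gamma<1$.

*Step 6: The samples are indistinguishable.* Work on the scale $t$, and put $t_1=(2\kappa-1)_+L$. Let $F_2$ have the density of $F_1$ on $(0,t_1)$, the density of $F_0$ on $(t_1,\infty)$, and its remaining mass at $t=0$.

In (B.5), the first term dominates on $(0,t_1)$ and the second on $(t_1,\infty)$. Using also (B.8) for $t>L$, we get
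$$\zeta:=\mathrm{TV}(F_1,F_2)\le\int_{t_1}^\infty|\Delta_n'|\le CLn^{-\kappa-\varepsilon},$$
$$\chi^2(F_2\|F_0)\le C\int_0^{t_1}\Delta_n'(t)^2e^t\,\mathrm dt+C\left(\int_0^{t_1}|\Delta_n'|\right)^2\le CLn^{-1-2\varepsilon}.$$
Identifying distributions with measures, set
$$Q_0=\frac{F_0+(F_1-F_2)_+}{1+\zeta},\qquad Q_1=\frac{F_1+(F_2-F_1)_+}{1+\zeta}.$$
Then $Q_1-Q_0=(F_2-F_0)/(1+\zeta)$, so $\chi^2(Q_1\|Q_0)\le\chi^2(F_2\|F_0)=o(1/n)$. Hence $\mathrm{TV}(Q_0^{\otimes n},Q_1^{\otimes n})\to0$.

An i.i.d. sample from $F_i$ becomes one from $Q_i$ if each point is independently replaced, with probability $\zeta/(1+\zeta)$, by a draw from a suitable law. The expected number of replacements is at most $n\zeta=o(N+1)$. Stop replacing once $N$ replacements have been made. This gives a law in $\mathcal P_n$, and by Markov's inequality it changes the law of the observations by $o(1)$ in total variation.

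The two error probabilities of any test between these two laws therefore sum to at least $1-o(1)$. Together with Step 5, and since $\varepsilon$ is arbitrary, this proves the proposition. ∎

**Proof of Theorem 2.2.** Let $E_j'=E\cap[1+1/j,\,b-1/j]$. The functions $v_{E_j'}$ decrease to a subharmonic function that is at least $v_E$. This limit is admissible for $E$, since $\{1\}$ is polar, and so it equals $v_E$.

By Lemma A.1(iv) and Dini's theorem, the convergence is uniform on $[1/2,1]$. Hence $r_{E_j'}(c,\theta)\to r_E(c,\theta)$. Apply Proposition B.3 to $E_j'$ with $j$ large. ∎

### B.3 Proof of Theorem 2.3

(i) By Lemma A.1(i), $v_E(\sigma)\ge bc_0\omega_0(\sigma)$, which has exact order $\sqrt{1-\sigma}$ as $\sigma\uparrow1$. So $r_E(c,\theta)>0$. On $[1/2,1]$ we have
$$v_E(\sigma)-c(1-\sigma)=r_0-(c-c_0)(1-\sigma)-\big(g(\sigma)-v_E(\sigma)\big).$$
Both subtracted terms are nonnegative and continuous, and the first is positive for $\sigma<1$. Thus $r_E(c,\theta)\le r_0$, with equality exactly when $v_E(1)=g(1)$.

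If $E\cap(1,b)$ is polar, then $g$ is admissible and $v_E=g$. Otherwise $v_E$ vanishes at some point of $(1,b)$. Then $g-v_E$ is nonnegative, superharmonic and not identically zero on $\{1/2<\operatorname{Re}s<b\}$. By the minimum principle it is positive at 1.

(ii) This follows from Lemmas B.1 and B.2, as in the proofs of Theorem 2.1 and Corollary 2.1.

(iii) Suppose that $D_n\ge dL$ along a subsequence, with $d>0$. Fix $a\in(1,b)$ and a closed disc in $\Sigma$ with center $a$ and radius $h_0$. For small $h$, let $E'=[a-h,a+h]$. Compare the means of $v_{E'}$ on the circles with center $a$ and radii $h$ and $h_0$. Since $0\le v_{E'}\le1$, Jensen's formula gives
$$|\mu_{E'}|\log(h_0/h)\le1.$$
Choose $h$ so that $|\mu_{E'}|<d$. The distributions of Proposition B.3 then belong to $\mathcal F_\rho[D_n]$ for large $n$ in the subsequence. An interval is not polar, so by (i) the exponents of that proposition are strictly below $r_0$. ∎

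## Appendix C: Proof of Proposition 3.1

Let $\alpha\in\{0,1/2\}$. On the slit strip $\{\alpha<\operatorname{Re}s<b\}\setminus[1,b)$, the function $v_E$ is bounded and subharmonic. Its upper boundary limits are at most $g(\alpha)$ on the left side, and at most 0 on the rest of the boundary outside a polar set. Polar exceptional sets do not affect the maximum principle for bounded functions, so $v_E\le g(\alpha)\omega_\alpha$.

If $\kappa\le b/(2b-1)$, then $bc_0=\kappa=g(0)$. Lemma A.1(i) supplies the reverse inequality for $\alpha=0$, which proves (ii).

If $\kappa=1$, then $g(\sigma)=1-\sigma$ on $[0,1/2]$. Let $u=g$ to the left of the line $\operatorname{Re}s=1/2$, and $u=\omega_{1/2}/2$ to its right. Then $u$ is continuous, vanishes on $[1,b)$, and is at most $g$ by the maximum principle. With $\phi=\phi_{1/2}\in(0,\pi)$, its right horizontal derivative at $1/2+iy$ is
$$-\frac\phi\pi\,\frac{\cosh(\phi y)}{\sqrt{\sin^2(\phi/2)+\sinh^2(\phi y)}}\ \ge\ -\frac{\phi}{\pi\sin(\phi/2)}\ \ge\ -1.$$
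Its left derivative is $-1$, so $u$ is subharmonic across the line. Thus $u$ is admissible, and $v_E=\omega_{1/2}/2$ to the right of the line. This proves (i). ∎
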